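# Exact rates for stagewise density estimation with unbounded dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much of the dimension-free rate of stagewise $L_2$ density estimation survives when the dictionary is not uniformly bounded. The unknown density is bounded and lies in the closed convex hull of a base class of densities. This class is bounded in $L_2$ and $L_p$, $2\le p<\infty$, and has $L_2$ covering numbers $O(\delta^{-V})$. The dictionary is a $\delta$-net of that size inside the class. With the best tuning, the worst-case mean integrated squared error is $n^{-\alpha}$, where

$$\alpha=\min\Big\{\beta,\ \max\Big\{\frac2{V+2},\frac{2(p-1)}{2p+V}\Big\}\Big\},\qquad \beta=\frac{V+2}{2V+2}.$$

This holds up to constants if $\alpha<\beta$, and up to a factor $\log n$ otherwise. For fixed $p$ the exponent tends to zero as $V$ grows, although the minimax exponent $\beta$ exceeds $1/2$. The lower bound holds for any number of terms and any mixing coefficients. We also find the best exponent obtainable by minimizing a smooth Bregman contrast, such as the likelihood, over the convex hull of the net. It too tends to zero. A stagewise estimator with projected and truncated sample means attains the exponent $\beta$.

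**Keywords** Convex hull · Empirical risk minimization · Greedy algorithms · Lower bounds · Mixture models

## 1 Introduction

Let $X^1,\dots,X^n\in\mathbf R^d$ be independent observations from a bounded density $f$, which belongs to the closed convex hull of a base class $\mathbb G$. Klemelä (2007) estimates $f$ by adding members of a $\delta$-net of $\mathbb G$ to a mixture one at a time, so as to reduce the $L_2$ empirical risk. For polynomial covering numbers he obtains a mean integrated squared error of order $(\log n/n)^{1/2}$. This exponent depends neither on $d$ nor on the dimension $V$ of the base class.

His conditions (16) and (23) on $\mathbb G$ involve only the $L_2$ norm. The constant in his error bound, however, contains the supremum norm of the dictionary. We ask whether this norm can be removed, or replaced by an $L_p$ norm. There is no information-theoretic obstacle, since the true density is bounded.

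We find the exact exponent for all $p$ and $V$. For base classes of densities, the rate $(\log n/n)^{1/2}$ can be guaranteed if and only if $V\le2$ or $p\ge2+V/2$. The minimax exponent is reached if and only if $p\ge3+V/2+2/V$.

One might expect a bounded contrast to remove the difficulty. For minimization over the convex hull it does not. When $p=2$ and $V\ge2$, the best contrast only raises the exponent from $2/(V+2)$ to $4/(V+4)$. With this contrast the number of terms becomes a smoothing parameter: when $V>4$, stopping early can gain a power of $n$.

The $1/M$ bound for $M$ stagewise steps goes back to Jones (1992) and Barron (1993). Li and Barron (2000) and Rakhlin, Panchenko, and Mukherjee (2005) treat the likelihood under bounds on density ratios, and Naito and Eguchi (2013) treat other divergences. Compton et al. (2026) dispense with boundedness for finite dictionaries under Kullback–Leibler loss.

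The closest earlier result is that of Rigollet and Tsybakov (2007). They bound the excess risk of $L_2$ minimization over the hull of $N$ arbitrary functions by $CN/n$. For that minimizer, this gives the upper bound with exponent $2/(V+2)$. We show that it is sharp when $p=2$, although other estimators do polynomially better. For bounded dictionaries in regression, by contrast, minimization over the hull is optimal (Lecué, 2013).

The exponent $\beta$ is known from the entropy of convex hulls (Ball and Pajor, 1990) and general minimax theory (Yang and Barron, 1999; Birgé, 2014). Trade-offs between moments and entropy for least squares with heavy-tailed errors were found by Han and Wellner (2019) and Kuchibhotla and Patra (2022). Our lower bounds belong to the tradition of examples in which a fitting criterion is misled by behaviour on small sets; see Bahadur (1958).

Section 2 defines the estimators and Section 3 states the results. Section 4 gives consequences, Section 5 contains the proofs, and Section 6 lists what remains open.

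We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbf R^d)$. Further, $Ph=\int hf$, $P_nh=n^{-1}\sum_ih(X^i)$, $\nu_n=P_n-P$, and $L=\log n$, where $n\ge3$.

## 2 Definition of the estimators and related methods

### 2.1 The setting and the stagewise estimator

Fix $V>0$, $2\le p<\infty$, $B\ge2$, and $A\ge A_0(V)$, where $A_0(V)$ is a sufficiently large constant.

**Assumption 1.** Every $\phi\in\mathbb G$ satisfies $\|\phi\|\le A$ and $\|\phi\|_p\le A$. For every $\delta\in(0,1]$ there is a subset of $\mathbb G$ with at most $A\delta^{-V}$ elements which is a $\delta$-net of $\mathbb G$ in $L_2$.

We call such nets *admissible*, and fix one, $\mathbb G_\delta$, for each $\delta$. As in Klemelä (2007), the class to be estimated is

$$\mathcal F=\overline{\mathrm{co}}(\mathbb G)\cap\Big\{f:\ \int f=1,\ 0\le f\le B\Big\}.$$

We put $R_n(\hat f)=\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2$. Positive constants $c,C$ depend only on $A,B,p,V$, and in Theorem 2(i) also on the contrast.

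Let $\mathcal D\subset\mathbb G$ be a dictionary and let $m(\phi)$ be an estimate of $P\phi$. Unless stated otherwise, $m(\phi)=P_n\phi$. Define the score

$$S_{g,\tau}(\phi)=2(1-\tau)\langle g,\phi\rangle+\tau\|\phi\|^2-2m(\phi).\tag{1}$$

**Definition 1.** Let $M\ge1$, $\epsilon\ge0$, $\pi_k=2/(k+2)$, and $\tilde f_{-1}=0$. For $k=0,\dots,M-1$, choose $\phi_k$ which minimizes $S_{\tilde f_{k-1},\pi_k}$ over $\mathcal D$ up to $\epsilon$, and put $\tilde f_k=(1-\pi_k)\tilde f_{k-1}+\pi_k\phi_k$. The *stagewise estimator* is $\tilde f_{M-1}$.

The $L_2$ empirical risk is $\gamma_n(g)=\|g\|^2-2P_ng$. The difference $\gamma_n((1-\tau)g+\tau\phi)-\tau S_{g,\tau}(\phi)$ does not depend on $\phi$, so this is Klemelä's estimator.

### 2.2 Related methods

Our first lower bound covers a larger family.

**Definition 2.** A *selection estimator* with tolerance $\epsilon$ is a convex combination of members of $\mathcal D$, each of which minimizes $S_{g,\tau}$ over $\mathcal D$ up to $\epsilon$, for some $g\in\mathrm{co}(\mathcal D)$ and $\tau\in[0,1]$. The pairs $(g,\tau)$, the weights, and the number of terms may depend on the data.

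This includes the stagewise estimator with arbitrary mixing coefficients. It includes $L_2$ gradient boosting started as in Definition 1, which uses $\tau=0$ after the first step. By the first-order conditions, it also includes any exact minimizer of $\gamma_n$ over $\mathrm{co}(\mathcal D)$.

**Definition 3.** A *contrast estimator* is an exact minimizer over $\mathrm{co}(\mathcal D)$ of

$$\int U(g)-P_n\,\ell(g),$$

where the minimum is assumed finite. On a neighbourhood of $[1/2,3/2]$, the fixed functions $\ell$ and $U$ are required to be twice continuously differentiable, with $\ell'>0$ and $U'(u)=u\ell'(u)$. Elsewhere they may be arbitrary measurable functions with values in the extended reals.

Examples are maximum likelihood, $L_2$ minimization with or without the constraint $g\le B$, and the power divergences of Basu et al. (1998). Another example is the *saturated criterion*

$$\gamma_n^T(g)=\|g\|^2-2P_nT(g),\qquad T(u)=\int_0^u\min\{1,(3-v/B)_+\}\,dv.$$

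On $[0,\infty)$ the function $T$ is concave, 1-Lipschitz and at most $3B$. It satisfies $T(u)=u$ for $u\le2B$.

## 3 Error bounds

Put $\beta=(V+2)/(2V+2)$ and

$$\alpha_0=\max\Big\{\frac2{V+2},\frac{2(p-1)}{2p+V}\Big\},\qquad \alpha_1=\max\Big\{\frac4{V+4},\frac{2p}{2p+V+2}\Big\}.$$

In all the lower bounds, the base class satisfies Assumption 1, lives on $[0,1]^d$, and does not depend on $n$.

### 3.1 The $L_2$ empirical risk

**Theorem 1.** *Let $\alpha=\min\{\alpha_0,\beta\}$.*

*(i) Let $\mathbb G$ be a class of densities satisfying Assumption 1. Let $\mathcal D$ be an admissible $\delta$-net with $\delta=n^{-\alpha/2}$. The stagewise estimator satisfies*

$$R_n(\hat f)\le C\big(n^{-\alpha_0}+n^{-\beta}\log n+M^{-1}+\epsilon\big).$$

*If $p\le2+2/V$, the members of $\mathbb G$ need not be densities.*

*(ii) There is a base class of densities such that, for all large $n$, every $\delta\in(0,1]$ and every admissible $\delta$-net, each selection estimator with $\epsilon\le cn^{-\alpha_0}$ satisfies*

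$$R_n(\hat f)\ge cn^{-\alpha}.$$

*(iii) There is a countable base class of signed functions for which the bound in (ii) holds for every nonrandom dictionary $\mathcal D\subset\mathbb G$. It still holds if an arbitrary nonrandom penalty $\mathrm{pen}(\phi)$ is added to the score (1).*

### 3.2 Other contrasts

**Theorem 2.** *Let $\alpha=\min\{\alpha_1,\beta\}$.*

*(i) There is a base class of densities such that every contrast estimator satisfies $R_n(\hat f)\ge cn^{-\alpha}$ for all large $n$, every $\delta\in(0,1]$ and every admissible $\delta$-net.*

*(ii) Let $\mathbb G$ be a class of densities satisfying Assumption 1. Let $\mathcal D$ be an admissible $\delta$-net with $\delta=n^{-\alpha/2}$. The minimizer of $\gamma_n^T$ over $\mathrm{co}(\mathcal D)$ satisfies $R_n(\hat f)\le Cn^{-\alpha}\log^2n$.*

*(iii) Let $\mathbb G$ be as in (ii), and let $\mathcal D$ be an admissible $n^{-1/2}$-net. Let $\hat f_M$ be obtained by $M$ exact stagewise minimizations of $\gamma_n^T$, with $\pi_k=2/(k+2)$. Then*

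$$R_n(\hat f_M)\le C\Big(\frac1M+\frac{M\log n}n\Big).$$

*For the class in (i) and large $n$, we have $\liminf_{M\to\infty}R_n(\hat f_M)\ge cn^{-\alpha_1}$.*

*Remark 1.* The second term of $\alpha_1$ is the second term of $\alpha_0$ with $p+1$ in place of $p$. Where these terms are decisive, the best contrast is therefore worth exactly one more moment.

*Remark 2.* The upper bound in (iii) has the form of the bound of Li and Barron (2000), and is also proved by counting mixtures. It gives $(\log n/n)^{1/2}$ for $M\asymp(n/\log n)^{1/2}$. When $\alpha_1<1/2$, part (iii) shows that further steps can increase the risk by a power of $n$.

### 3.3 A stagewise estimator with the minimax exponent

Let $r=n^{-1/(2V+2)}$, and let $\Pi$ be the orthogonal projection onto the span of $\mathbb G_r$. Write $[u]_t=\max\{-t,\min\{u,t\}\}$, and define

$$m(\phi)=P_n\big(\Pi\phi+[\phi-\Pi\phi]_t\big),\qquad t=r\sqrt{n/\log n}.\tag{2}$$

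Truncation is a standard device of robust mean estimation (Lugosi and Mendelson, 2019). Here it is applied only to the part of $\phi$ outside a subspace.

**Theorem 3.** *Let $\mathbb G$ satisfy Assumption 1 with $p=2$; signed functions are allowed. With an admissible $n^{-\beta/2}$-net and the means (2), the stagewise estimator satisfies*

$$R_n(\hat f)\le C\big(n^{-\beta}\sqrt{\log n}+M^{-1}+\epsilon\big).$$

*For the classes in Theorems 1(ii), 1(iii) and 2(i), every estimator has $R_n(\hat f)\ge cn^{-\beta}$ for large $n$.*

### 3.4 $\mathbb G$ as dictionary

Klemelä treats $\mathcal D=\mathbb G$ under a bracketing condition. Without it there is a threshold at $V=2$, the point where the entropy condition of Pisier (1983) for square integrable processes fails.

**Theorem 4.** *Let $\mathcal D=\mathbb G$.*

*(i) If $\mathbb G$ is countable and satisfies Assumption 1 with $V<2$, then the stagewise estimator with $\epsilon>0$ has $R_n(\hat f)\le C(n^{-2/(V+2)}+M^{-1}+\epsilon)$.*

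*(ii) For $V\ge2$ there is a countable base class of step densities, with values in $[1/2,3/2]$ on $[0,1]^d$, and a member $f$ with the following property. Every selection estimator with $\epsilon\le1/2$ has $\|\hat f-f\|\ge1/16$ almost surely, for every $n$.*

For $p=2$ the rate in (i) is sharp, by Theorem 1(iii).

## 4 Illustrations

For $p=2$, the exponents of the squared error are as follows.

| $V$ | 1 | 2 | 4 | 8 | 20 |
|---|---|---|---|---|---|
| Stagewise $L_2$ estimator | 2/3 | 1/2 | 1/3 | 1/5 | 1/11 |
| Best contrast estimator | 3/4 | 2/3 | 1/2 | 1/3 | 1/6 |
| Minimax | 3/4 | 2/3 | 3/5 | 5/9 | 11/21 |

The examples are also parametric families in the sense of Assumption 1 of Klemelä (2007). That is, they are $L_2$-Lipschitz images of bounded subsets of $\mathbf R^k$. Indeed, Balka and Keleti (2024) prove that if $X,Y$ are compact metric spaces and the Hausdorff dimension of $X$ exceeds the upper box dimension of $Y$, then $Y$ is a Lipschitz image of a compact subset of $X$. We apply this to $X=[0,1]^k$ and the closure of $\mathbb G$, for any integer $k>V$.

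Now let $k\ge3$, $2<V<k$ and $p=2$. The proof of Theorem 1(ii) applies to every net in $\mathbb G$ of radius $o(n^{-1/(V+2)})$, whatever its size. In particular it applies to the nets and tolerances in Corollaries 3 and 4 of that paper. Their $\delta$-net rate therefore fails if the supremum norm in its Corollary 1 is left uncontrolled. Likewise, by Theorem 4(ii), the Lipschitz condition cannot replace bracketing when $\mathcal D=\mathbb G$ and $k\ge3$.

## 5 Proofs

Sections 5.1–5.3 prove the upper bounds, and Sections 5.4–5.6 the lower bounds. Identities between countably many functions which hold almost everywhere also hold almost surely at the observations. We use this without comment.

Let $\rho_nh=n^{-1}\sum_i\sigma_ih(X^i)$, where the $\sigma_i$ are independent random signs. We need three standard facts.

*Bernstein's maximal inequality* (Boucheron, Lugosi, and Massart, 2013). For $N$ functions with $|h|\le t$ and $\|h\|\le r$,

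$$E\max_h|\nu_nh|+E\max_h|\rho_nh|\le C\Big(r\sqrt{\frac{\log2N}n}+\frac{t\log2N}n\Big).\tag{3}$$

*Rosenthal's inequality* (Rosenthal, 1970). For independent $Y_i\ge0$,

$$E\Big(\sum Y_i\Big)^p\le C_p\Big(\sum EY_i^p+\Big(\sum EY_i\Big)^p\Big).$$

*Contraction with an offset* (Meir and Zhang, 2003). For 1-Lipschitz functions $T_i$ and any function $b$,

$$E\sup_g\Big[\sum\sigma_iT_i(g(x_i))-b(g)\Big]\le E\sup_g\Big[\sum\sigma_ig(x_i)-b(g)\Big].$$

### 5.1 Empirical risk and an oracle inequality

For a finitely supported probability $\lambda$ on $\mathcal D$, put $g_\lambda=\sum\lambda_\phi\phi$ and $\Gamma(\lambda)=\|g_\lambda\|^2-2\sum\lambda_\phi m(\phi)$. The first lemma is the Jones–Barron argument, as in Lemma 3 of Klemelä (2007).

**Lemma 1.** *The weights $\hat\lambda$ of the stagewise estimator satisfy $\Gamma(\hat\lambda)\le\Gamma(\lambda)+4A^2/(M+1)+\epsilon$ for every $\lambda$.*

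*Proof.* Let $\Delta_k$ be the excess of $\Gamma$ over $\Gamma(\lambda)$ after step $k$. Compare $\phi_k$ with a random element drawn from $\lambda$, whose variance in $L_2$ is at most $A^2$. By convexity of $\Gamma$,

$$\Delta_k\le(1-\pi_k)\Delta_{k-1}+\pi_k^2A^2+\pi_k\epsilon,$$

where the first term is absent for $k=0$. Induction gives $\Delta_k\le4A^2/(k+2)+\epsilon$. □

If $\mathcal D$ is a $\delta$-net, there is a nonrandom $g_0\in\mathrm{co}(\mathcal D)$ with $\|g_0-f\|\le2\delta$. We keep this notation.

Let $\Pi$ be an orthogonal projection of rank $K$, and let $b_1,\dots,b_K$ be an orthonormal basis of its range. For a fixed set $Q$, put $W^2=\sum_a(\nu_n(1_Qb_a))^2$. Then, for all $h\in L_2$,

$$|\nu_n(1_Q\Pi h)|\le W\|h\|,\qquad EW^2\le BK/n.\tag{4}$$

The same holds with $\rho_n$ in place of $\nu_n$. With $\kappa=\sum_ab_a^2$ we also have

$$|\Pi h(x)|\le\|h\|\sqrt{\kappa(x)},\qquad P\kappa\le BK.\tag{5}$$

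**Lemma 2.** *Let $\mathcal D$ be a $\delta$-net, and put $\zeta(\phi)=m(\phi)-P\phi-\nu_n\Pi\phi$. The stagewise estimator satisfies*

$$E\|\hat f-f\|^2\le C\Big(\delta^2+\frac Kn+E\sup_{\mathcal D}|\zeta|+\frac1M+\epsilon\Big).$$

*Proof.* Lemma 1 and (4) give

$$\|\hat f-f\|^2\le4\delta^2+2W\|\hat f-g_0\|+4\sup_{\mathcal D}|\zeta|+4A^2/M+\epsilon.$$

Now use $2W\|\hat f-g_0\|\le4W^2+\frac12\|\hat f-f\|^2+2\delta^2$. □

The next lemma is the usual chaining bound under second moments.

**Lemma 3.** *Let $Z$ be a linear map from the span of $\mathbb G$ to random variables. Suppose that $EZ(h)^2\le\sigma^2\|h\|^2$ and that $Z$ vanishes on $\mathbb G_r$. Put $\eta_k=2^{-k}r$. For every finite $\mathcal D\subset\mathbb G$ and every integer $q\ge0$,*

$$\Big(E\max_{\phi\in\mathcal D}Z(\phi)^2\Big)^{1/2}\le C\sigma\Big(\sum_{k=0}^q\eta_k^{1-V/2}+\eta_q\sqrt{\#\mathcal D}\Big).$$

*Proof.* Link each member of $\mathcal D$ to a nearest member of $\mathbb G_{\eta_q}$. Link each member of $\mathbb G_{\eta_k}$ to a nearest member of $\mathbb G_{\eta_{k-1}}$. Level $k$ has at most $A\eta_k^{-V}$ links, each of length at most $2\eta_k$. At each level, bound the maximum of the squared increments by their sum. □

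### 5.2 Upper bounds in Theorems 1, 3 and 4

*Theorem 3.* Apply Lemma 2, where $K/n\le An^{-\beta}$. The function $\psi=\phi-\Pi\phi$ has $\|\psi\|\le r$, and

$$|\zeta(\phi)|\le|\nu_n[\psi]_t|+Br^2/t.$$

By (3), $E\max|\zeta|\le Cr\sqrt{L/n}=Cn^{-\beta}\sqrt L$. □

*Theorem 4(i).* Let $\Pi$ project onto the span of $\mathbb G_r$, with $r=n^{-1/(V+2)}$. Apply Lemma 3 to $Z(h)=\nu_n(h-\Pi h)$. Let $q\to\infty$, and then let the finite set increase to $\mathbb G$. This gives $E\sup|\zeta|\le Cr^{1-V/2}n^{-1/2}=Cr^2$. Since $K/n\le Ar^2$, Lemma 2 with $\delta=r$ completes the proof. □

*Theorem 1(i).* If $p\le2+2/V$, then $\alpha=2/(V+2)$. Lemma 2, with $\Pi$ the projection onto the span of $\mathcal D$ and $\zeta=0$, gives the result.

Otherwise $\alpha\le2(p-1)/(2p+V)$, which means that

$$n\delta^{-V}\le n^{p(1-\alpha)}.\tag{6}$$

The difficulty is that projections do not preserve $L_p$ bounds. We therefore project only where $\kappa$ is small, and use the positivity of the dictionary on the remaining set. Put

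$$N=\#\mathcal D,\quad v=n^{-\alpha_0}+n^{-\beta}L,\quad r=n^{-1/(2V+2)},\quad t=\max\{r\sqrt n,\ n^{1-\alpha}/L\}.$$

Since $r\sqrt n=r^{-V}=n^{1-\beta}$, we have $tL/n\le Cv$. Lemma 1 and $E\nu_ng_0=0$ give

$$E\|\hat f-f\|^2\le4\delta^2+2E\nu_n\hat f+4A^2/M+\epsilon.$$

It is therefore enough to prove

$$E\nu_n\hat f\le\tfrac14E\|\hat f-f\|^2+Cv.\tag{7}$$

*Step 1: truncation.* Let $h=\sum\hat\lambda_\phi(\phi\wedge t)$. By (6),

$$\int(\phi-t)_+\le A^pt^{1-p}\le C(t/n)L^p\delta^V.\tag{8}$$

Bound a maximum by the $\ell_p$ norm and apply Rosenthal's inequality. Since $\delta$ is a negative power of $n$,

$$E\nu_n(\hat f-h)\le E\max_{\mathcal D}P_n(\phi-t)_+\le\frac{CN^{1/p}}n\big(n^{1/p}+tL^p\delta^V\big)\le Cv.$$

We have $0\le h\le\hat f$ and $f\le B$, so $|h-f|\le|\hat f-f|+\min\{B,\hat f-h\}$ pointwise. The last term has squared norm at most $B\int(\hat f-h)$. By (8),

$$\|h-f\|\le\|\hat f-f\|+C\sqrt v.\tag{9}$$

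*Step 2: projection.* Let $\Pi$ project onto the span of $\{\chi\wedge t:\chi\in\mathbb G_r\}$, and let $\Omega=\{r^2\kappa>t^2\}$. By (5), $P(\Omega)\le BK/n\le Cv$.

For $\phi\in\mathcal D$, choose $\chi\in\mathbb G_r$ within distance $r$, and put $\psi=\phi\wedge t-\chi\wedge t$. Then $|\psi|\le t$ and $\|\psi\|\le r$. Hence the function $\phi\wedge t-\Pi(\phi\wedge t)=\psi-\Pi\psi$ has norm at most $r$, and is bounded by $2t$ outside $\Omega$.

Write $h=(h-\Pi h)+\Pi(h-f)+\Pi f$. Apply (3) to the first term and (4) to the second. The third term is nonrandom. We obtain

$$E\nu_n(1_{\Omega^c}h)\le Cv+C\sqrt v\,\big(E\|h-f\|^2\big)^{1/2}.$$

*Step 3: the set $\Omega$.* If $0\le Y\le t$, then $e^{Y/t}\le1+2Y/t$, and so $Ee^{(Y-2EY)/t}\le1$. Applying this to $Y_\phi=1_\Omega(\phi\wedge t)$ gives

$$E\max_{\mathcal D}(P_nY_\phi-2PY_\phi)\le\frac{t\log N}n\le Cv.$$

Averaging with the weights $\hat\lambda$ yields $E\nu_n(1_\Omega h)\le EP(1_\Omega h)+Cv$. Moreover,

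$$P(1_\Omega h)\le BP(\Omega)+\sqrt{BP(\Omega)}\,\|h-f\|.$$

Thus the bound of Step 2 also holds for $E\nu_n(1_\Omega h)$. The three steps and (9) imply (7). □

### 5.3 Upper bounds in Theorem 2

For $g\ge0$ we have $0\le g-T(g)\le(g-2B)_+\le(g-f)^2/(4B)$. Consequently

$$\|g-f\|^2\le\gamma_n^T(g)+\|f\|^2+2\nu_nT(g)\le\tfrac32\|g-f\|^2.\tag{10}$$

*Part (ii).* By (10), $E\|\hat f-f\|^2\le6\delta^2+2E\nu_nT(\hat f)$. Let $r=n^{-1/(2V+2)}$ and $t=n^{1-\alpha}$. Then $\delta\le r$ and $t\ge r\sqrt n$. Let $\Pi$ project onto the span of $\mathbb G_r$, and put

$$\Omega=\Big\{x:\max_{\phi\in\mathcal D}|\phi-\Pi\phi|(x)>2t\Big\}.$$

We claim that $P(\Omega)\le Cn^{-\alpha}L^2$.

If $\alpha\le4/(V+4)$, apply Lemma 3 to $Z(h)=(h-\Pi h)(X^1)$, with $\delta/2<\eta_q\le\delta$. By Chebyshev's inequality,

$$P(\Omega)\le CL^2(r^{2-V}+\delta^{2-V})/t^2\le Cn^{-\alpha}L^2.$$

Otherwise $\alpha\le2p/(2p+V+2)$. Write $\phi-\Pi\phi=\psi-\Pi\psi$, where $\psi=\phi-\chi$, $\chi\in\mathbb G_r$ and $\|\psi\|\le r$. Markov's inequality and (5) give

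$$P(\Omega)\le C\delta^{-V}t^{-p}+Cr^{2-V}t^{-2}\le Cn^{-\alpha}.$$

This proves the claim.

Since $0\le T\le3B$, we have $E\nu_n(1_\Omega T(\hat f))\le3BP(\Omega)$. Symmetrization and contraction give, with suprema over $\mathrm{co}(\mathcal D)$,

$$E\sup_g\big[\nu_n(1_{\Omega^c}T(g))-\tfrac14\|g-f\|^2\big]\le E\sup_g\big[2\rho_n(1_{\Omega^c}g)-\tfrac14\|g-f\|^2\big].$$

Decompose $g=(g-\Pi g)+\Pi(g-f)+\Pi f$. By (3) and (4), the right side is at most

$$C\big(r\sqrt{L/n}+tL/n+r^{-V}/n\big)\le Cn^{-\alpha}L.$$

Combining these bounds proves (ii). □

*Upper bound in part (iii).* The function $T$ is concave and $T'$ is $1/B$-Lipschitz. Hence the proof of Lemma 1 applies to $\gamma_n^T$, with $A^2$ replaced by $A^2+B^{-1}\sum\lambda_\phi P_n\phi^2$. For the weights of $g_0$, this quantity has expectation at most $2A^2$. By (10),

$$E\|\hat f_M-f\|^2\le C(n^{-1}+M^{-1})+2E\nu_n\big(T(\hat f_M)-f\big).$$

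For fixed $g\ge0$, the function $Y=T(g)-f$ satisfies $|Y|\le3B$ and $PY^2\le B\|g-f\|^2$. With $s=1/(6B)$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives

$$E\exp\big(sn[\nu_nY-\tfrac14\|g-f\|^2]\big)\le1.$$

The estimator takes at most $(\#\mathcal D)^M$ values. The expected maximum of the bracket over these values is therefore at most $CML/n$, which proves the bound. □

### 5.4 The examples

All functions are supported on $[0,1]^d$ and depend only on the first coordinate, so we take $d=1$. Let $z=0$ for Theorem 1 and $z=1$ for Theorem 2. For $j\ge2$, put

$$r_j=2^{-j},\quad N_j=\lceil r_j^{-V}\rceil,\quad n_j=r_j^{-2/\alpha_z},\quad H_j=n_jr_j^2,\quad w_j=\frac{H_j^z}{n_jN_j}.$$

Since $\alpha_z<1$, we have $1\le H_j\to\infty$. For $q\ge2$ we have $H_j^qw_j\le n_j^{q+z-1}r_j^{2q+2z+V}$. The two terms in the definition of $\alpha_z$ give the first two of the inequalities

$$H_j^2w_j\le r_j^2,\qquad H_j^pw_j\le1,\qquad N_jw_j\le r_j^2.\tag{11}$$

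The third is immediate.

Choose orthonormal functions $e_{ji}$, $j\ge2$, $1\le i\le2N_j$, which are supported on $[0,1/2)$, integrate to zero, and satisfy $|e_{ji}|\le\sqrt2$. Rescaled Rademacher functions will do. Let $J=[1/2,3/4)$. By (11), the interval $[3/4,1]$ contains disjoint intervals $I_{ji},I'_{ji}$ of length $w_j$, for all $j\ge2$ and $i\le N_j$.

The *class of densities* consists of the constant $1$ and one block for each $j$. Block $j$ contains the *spiked* densities

$$1+r_je_{ji}+s_{ji},\qquad s_{ji}=H_j1_{I_{ji}}-4H_jw_j1_J,\qquad i\le N_j,$$

and the *plain* densities $1+r_je_{ji}$, $N_j<i\le2N_j$. On $[0,3/4)$ all of these take values in $[1/2,3/2]$.

The *signed class*, for which $z=0$, consists of $1$ and the blocks

$$1+r_je_{ji}\pm s_{ji},\qquad s_{ji}=H_j(1_{I_{ji}}-1_{I'_{ji}}),\qquad i\le N_j.$$

In both classes $\|s_{ji}\|^2\le2r_j^2$, and every member has $L_2$ and $L_p$ norms at most $3$. Block $j$ lies within distance $2r_j$ of $1$. Thus $1$ and the blocks with $2r_j>\delta$ form a $\delta$-net of size at most $A_0(V)\delta^{-V}$, and Assumption 1 holds.

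We shall use the following observation. Let $f=1+r_je_{ji}$, and suppose that a mixture $g$ gives total weight $\lambda$ to the members containing $e_{ji}$. Taking the inner product with $e_{ji}$ shows that

$$\|g-f\|\ge(1-\lambda)r_j.\tag{12}$$

### 5.5 Lower bounds in Theorems 1–3

*Theorem 3.* In each example, $\mathcal F$ contains the convex hull of $N_j$ functions $1+r_je_{ji}$. Relabel these $e_{ji}$ as $e_1,\dots,e_{N_j}$. Let $q=\lfloor N_j/2\rfloor\ge r_j^{-V}/3$, and put

$$f_\omega=1+\frac{r_j}q\sum_{i=1}^qe_{2i-\omega_i},\qquad\omega\in\{0,1\}^q.$$

Take the least $j$ with $36nr_j^{2+2V}\le1$. Neighbouring densities have $\chi^2$ divergence at most $4r_j^2/q^2\le1/n$. Assouad's lemma (Tsybakov, 2009) gives a risk of at least $cr_j^2/q\ge cn^{-\beta}$. □

It remains to prove the lower bounds $cn^{-\alpha_z}$. Fix a constant $\Lambda\ge11$, and take the least $j$ with $n_j\ge\Lambda n$. For large $n$,

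$$\Lambda\le n_j/n\le4^{1/\alpha_z}\Lambda,\qquad r_j^2\asymp n^{-\alpha_z}.$$

*Reduction for the class of densities.* Suppose that $\delta\ge r_j$. Then $\#\mathcal D\le Ar_j^{-V}<N_{j+l}$ for a constant $l$. Some plain density of block $j+l$ is missing from $\mathcal D$, and (12) gives the risk bound $r_{j+l}^2\ge cn^{-\alpha_z}$.

If $\delta<r_j$, then $\mathcal D$ contains all of block $j$, because each member of that block is at distance at least $r_j$ from the rest of $\mathbb G$. We may therefore assume that $\mathcal D$ contains block $j$. From now on we omit the index $j$, except in $n_j$.

*Theorem 1(ii).* Let $f=1+re_0$ be a plain density of block $j$. With probability at least $n/(2n_j)\ge c$, some interval $I_i$ contains an observation. By Hoeffding's inequality, $\max_i|\nu_ne_i|\le r$ with probability tending to one.

Suppose that both events occur. Let $\phi^*=1+re_*+s_*$ be a spiked density whose interval contains an observation. For every $g\in\mathrm{co}(\mathbb G)$, we have $\langle g,e_i\rangle\in[0,r]$ and $g\le1+H$ on $I_*$. By (11),

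$$\langle g,\phi^*-f\rangle\le3r^2,\qquad\|\phi^*\|^2-\|f\|^2\le2r^2,\qquad P_n(\phi^*-f)\ge H/n-7r^2.$$

Since $H/n\ge11r^2$, we obtain, for all $g$ and $\tau$,

$$S_{g,\tau}(\phi^*)-S_{g,\tau}(f)\le20r^2-2H/n\le-2r^2.$$

If $\epsilon\le r^2$, the function $f$ is never selected. Then (12) gives $\|\hat f-f\|\ge r$. □

*Theorem 1(iii).* Give infinite penalty to the functions outside $\mathcal D$. For each $i\le N$, let $\phi_i$ be the one of $1+re_i\pm s_i$ with the smaller penalty. Choose $i_0$ maximizing $\mathrm{pen}(\phi_i)$, and take $f=1+re_{i_0}\in\mathcal F$. If this penalty is infinite, (12) applies at once.

Otherwise, consider the event that exactly one observation lies in $\bigcup_i(I_i\cup I_i')$, and that it lies in the positive spike of some $\phi^*=\phi_i$ with $i\ne i_0$. Its probability is

$$n(N-1)w(1-2Nw)^{n-1}\ge c.$$

Suppose also that $\max_i|\nu_ne_i|\le r$. For either function $\phi^0=f\pm s_{i_0}$, and every $g\in\mathrm{co}(\mathbb G)$,

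$$\langle g,\phi^*-\phi^0\rangle\le5r^2,\qquad\|\phi^*\|=\|\phi^0\|,\qquad P_n(\phi^*-\phi^0)\ge H/n-3r^2.$$

Also $\mathrm{pen}(\phi^*)\le\mathrm{pen}(\phi^0)$. Hence, if $\epsilon\le r^2$, neither function $\phi^0$ is ever selected. Again (12) applies. □

*Theorem 2(i).* Now $z=1$. A single spike cannot mislead a bounded contrast, but here there are of the order of $H$ occupied spikes, which can share the weight.

Let $f=1+re_0$ be a plain density of block $j$. Let $Z$ be the number of intervals $I_i$ containing an observation. We have $nw\le H/N\le1$, so $EZ\ge Nnw/2=nH/(2n_j)\to\infty$. The occupancy indicators are negatively correlated, so $\operatorname{Var}Z\le EZ$. With $\eta=n/(8n_j)$, it follows that

$$Z\ge2\eta H\tag{13}$$

with probability tending to one.

Next put

$$Y=\max_{i\le2N}\ \sup_{g\in\mathrm{co}(\mathbb G)}|\nu_n(\ell'(g)e_i)|.$$

On the support of $e_i$, the function $g-1$ is a convex combination of $0$ and the functions $r_ke_{kl}$. Also $\ell'$ is Lipschitz on $[1/2,3/2]$. For fixed $i$, symmetrization and contraction bound the expected supremum by

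$$Cn^{-1/2}\Big(1+\sum_kr_k\sqrt{\log4N_k}\Big)\le Cn^{-1/2}.$$

The bounded differences inequality and a union bound over $i$ give $Y=O_P(\sqrt{L/n})$. Thus $Y\le r$ with probability tending to one.

Assume (13) and $Y\le r$, and suppose that $\|\hat f-f\|\le\eta r$. By (12), the weight of $f$ in $\hat f$ is at least $1-\eta>0$. By (13), some spiked density $\phi^*$ with an occupied interval has weight at most $1/(2H)$. Then $\hat f\in[1/2,3/2]$ on the support of

$$u=\phi^*-f=r(e_*-e_0)+H1_{I_*}-4Hw1_J.$$

Moving a small weight from $f$ to $\phi^*$ cannot decrease the criterion. Therefore

$$0\le\int\ell'(\hat f)\hat fu-P_n\big(\ell'(\hat f)u\big).$$

The first term of $u$ contributes

$$r\int\ell'(\hat f)(\hat f-f)(e_*-e_0)-r\,\nu_n\big(\ell'(\hat f)(e_*-e_0)\big)\le Cr^2.$$

The other two terms contribute at most $CHw-cH/n$. Hence $0\le(C-c\Lambda)r^2$, where $c$ and $C$ do not depend on $\Lambda$. For large $\Lambda$ this is impossible. Thus $\|\hat f-f\|>\eta r$ with probability tending to one. □

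*Lower bound in Theorem 2(iii).* For a fixed sample, the version of Lemma 1 in Section 5.3 shows that $\gamma_n^T(\hat f_M)$ converges to the minimum over $\mathrm{co}(\mathcal D)$. The criterion is strongly convex, so $\hat f_M$ converges in $L_2$ to the minimizer. Apply Fatou's lemma at the density $f$ used in the proof of part (i). □

### 5.6 Proof of Theorem 4(ii)

List the dyadic subintervals of $[0,1)$ of length at most $2^{-7}$ as $v_1,v_2,\dots$, in order of nonincreasing length. Add a root $v_0$, and put $Q_{v_0}=\emptyset$. For $k\ge0$, the children of $v_k$ are all the intervals $I$ of length $2^{-7-k}$, and for these we put $Q_I=I\cup Q_{v_k}$.

A child is shorter than its parent, so the recursion is well defined and $|Q_v|\le1/64$. The children of every node cover $[0,1)$. By descending one generation for each point, we see that every finite subset of $[0,1)$ lies in some $Q_v$.

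Let $e=1_{[0,1/2)}-1_{[1/2,1)}$. Let $\mathbb G$ consist of

$$f=1+e/8\qquad\text{and}\qquad\phi_v=1+\tfrac12(1_{Q_v}-|Q_v|).$$

The root and the intervals of length at least $2^{-k}$ number at most $2^{k+1}$. Every $Q_v$ differs from the set of its last ancestor among these nodes (possibly $v$ itself) by a set of measure at most $2^{-k}$. Hence the covering numbers of $\mathbb G$ are $O(\delta^{-2})$.

Choose $v$ such that $Q_v$ contains the sample. We have $\|\phi_v-1\|\le1/16$, and $\|g-1\|\le1/8$ for every $g\in\mathrm{co}(\mathbb G)$. Thus

$$\langle g,\phi_v-f\rangle\le3/128,\qquad\|\phi_v\|\le\|f\|,\qquad P_n(\phi_v-f)\ge1/3.$$

It follows that $S_{g,\tau}(\phi_v)<S_{g,\tau}(f)-1/2$ for all $g$ and $\tau$, so $f$ is never selected. The estimate then lies within $1/16$ of the constant $1$, whereas $\|f-1\|=1/8$. □

## 6 Discussion

The dimension-free rate of stagewise $L_2$ minimization depends on the tails of the dictionary as well as on its $L_2$ geometry. For $V>2$ it requires $2+V/2$ moments, so no fixed $L_p$ bound works in all dimensions. Changing the contrast gives a limited improvement, which Theorem 2 determines. The minimax exponent is recovered by estimating the mean of each dictionary element robustly before the mixture is formed.

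These are worst-case results, and particular unbounded families may behave better. Logarithmic gaps remain in Theorems 2 and 3, and in Theorem 1 when $\alpha_0\ge\beta$. For $p>2+2/V$ our upper bound uses positivity, and we do not claim that the same exponent holds for signed dictionaries.
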